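# Historical Information Removes the Smoothness Constant from the Step-Size of the Decentralized Proximal Bundle Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Tian, and Wu proved that their asynchronous Decentralized Proximal Bundle Method (DPBM) converges when each step-size satisfies $\gamma_i<1/(\beta_i+c_i)$. Here $\beta_i$ is a smoothness constant and $c_i$ measures the coupling of node $i$ to its neighbors. This guarantee does not improve when more history is stored. We show that, with enough history, the same update converges for every $\gamma_i<1/c_i$. This holds for convex problems under partial asynchrony, where finitely many cuts suffice. It also holds for strongly convex problems under total asynchrony when all cuts are kept. The bound $1/c_i$ cannot be raised, and the required memory must grow with the dimension. For ill-conditioned problems under partial asynchrony, $\beta_i$ also disappears from the linear rate. Finally, we give a one-cut model with explicit constants that reduces the dependence of the rate on $\beta_i$ to a square root, even under total asynchrony.

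## I. Introduction

In decentralized optimization, the nodes of a network minimize the sum of their private costs by exchanging messages with neighbors. Basic methods for this task are decentralized gradient descent [1] and its proximal version, Prox-DGD [2]. Wu et al. [3] showed that Prox-DGD tolerates asynchrony with a fixed step-size that uses no delay information. Zhu, Tian, and Wu [4] replaced its linear model by a bundle model built from past function values and gradients. Their main theorem gives a delay-independent guarantee for the resulting method, DPBM.

In the experiments of [4], more cuts permit larger step-sizes and give faster convergence. The main theorem of [4] captures neither effect, since its step-size range and its rate are the same for one cut as for all cuts. Later work has the same gap. Bundle EXTRA [5] and the momentum bundle method [6] tolerate large step-sizes numerically, but are analysed only for step-sizes of the order of the inverse smoothness constant.

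The difficulty is that DPBM accepts every trial point. With a large step-size, one update can move far from the solution, so the per-iteration estimate of [4] fails. We instead bound the total harm done by the model over a long run of updates.

Our contributions are as follows.

1. For models with memory, we delete $\beta_i$ from the step-size condition of [4, Theorem 1]. We retain convergence for convex problems under partial asynchrony, a linear rate for strongly convex problems, and convergence under total asynchrony (Theorem 1).
2. We show that the new bound is sharp and that the memory hypothesis is necessary (Proposition 1).
3. We show that one cut at an average of past iterates gives an explicit accelerated rate under total asynchrony (Theorem 2).

### Paper Organization and Notation

Section II states the problem and Section III describes the algorithm and its models. Section IV contains the results and Section V concludes. The proofs are in the Appendix.

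We write $[m]=\{1,\dots,m\}$, $[a]_+=\max\{a,0\}$, and $\operatorname{prox}_f(x)=\arg\min_z f(z)+\frac12\|z-x\|^2$. Norms are Euclidean. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. It is $\theta$-strongly convex if it stays convex after $\frac\theta2\|\cdot\|^2$ is subtracted.

## II. Problem Formulation

Let $\mathcal G$ be a network on $\mathcal V=[n]$. Node $i$ has neighbor set $\mathcal N_i$ and cost $\phi_i=f_i+h_i$ on $\mathbb R^d$. Put $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. Let $W$ be a symmetric stochastic matrix with $w_{ij}>0$ exactly when $j\in\bar{\mathcal N}_i$.

As in [3], [4], we fix $\alpha>0$ and study the penalized consensus problem

$$\min_{\mathbf x\in\mathbb R^{nd}}\ \Phi(\mathbf x)=\sum_{i\in\mathcal V}\phi_i(x_i)+p(\mathbf x),\qquad p(\mathbf x)=\frac1{2\alpha}\mathbf x^T\big((I-W)\otimes I_d\big)\mathbf x. \tag{1}$$

The gap between (1) and the consensus problem is bounded in [3]. We define

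$$c_i=(1-w_{ii})/\alpha .$$

The centralized case $n=1$ is allowed, with $1/c_1=+\infty$.

**Assumption 1.** The network is undirected and connected. Each $f_i$ is convex and differentiable, and each $h_i$ is proper, closed, and convex. Problem (1) has an optimal solution $\mathbf x^\star$.

## III. Algorithm and Minorants

### A. Asynchronous DPBM

Let $\mathcal K_i$ be the set of iterations at which node $i$ updates. For $k\in\mathcal K_i$, the method of [4] sets

$$x_i^{k+1}=\arg\min_x\ m_i^k(x)+h_i(x)+\frac{\|x-x_i^k\|^2}{2\gamma_i}+\frac1\alpha\Big\langle\sum_{j\in\mathcal N_i}w_{ij}\big(x_i^k-x_j^{s_{ij}^k}\big),x\Big\rangle . \tag{2}$$

For $k\notin\mathcal K_i$, it sets $x_i^{k+1}=x_i^k$. Here $m_i^k$ is a model of $f_i$. The index $s_{ij}^k\in\{0,\dots,k\}$ identifies the copy of $x_j$ held by node $i$, and $s_{ii}^k=k$.

### B. Minorants with Memory

The following is the model assumption of [4].

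**Assumption 2.** For each $i$ there is $\beta_i>0$ such that, for all $k\in\mathcal K_i$, the model $m_i^k$ is convex and

$$m_i^k\le f_i\le m_i^k+\tfrac{\beta_i}2\|\cdot-x_i^k\|^2 .$$

This assumption does not relate the models of different iterations. The next definition does.

**Definition 1.** The models have *memory $M$* if, for every $i$ and $t\in\mathcal K_i$, there is a convex function $\ell_i^t$ such that

i) $f_i\le \ell_i^t+\frac{\beta_i}2\|\cdot-x_i^t\|^2$;

ii) $\ell_i^t\le m_i^k$ for the first $M$ indices $k\in\mathcal K_i$ with $k\ge t$.

The models are *nested* if $m_i^t\le m_i^k$ for all $t\le k$ in $\mathcal K_i$.

Under Assumption 2, nested models have memory $M$ for every $M$: take $\ell_i^t=m_i^t$.

The main example is the cutting-plane model of a $\beta_i$-smooth function,

$$m_i^k(x)=\max_{t\in\mathcal S_i^k}\ f_i(x_i^t)+\langle\nabla f_i(x_i^t),x-x_i^t\rangle .$$

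It has memory $M$ if $\mathcal S_i^k$ contains the $M$ latest updates of node $i$, including $k$. It is nested if no cut is discarded. Both statements also hold for the Polyak cutting-plane model of [4], which includes a constant lower bound of $f_i$ in the maximum.

### C. Averaged Minorants

History can also be stored in a running average, as in the accelerated schemes of Auslender and Teboulle [7] and Tseng [8]. Choose $\lambda_i\in(0,1]$ and $\bar x_i^0=x_i^0\in\operatorname{dom}h_i$. For $k\in\mathcal K_i$, use in (2) any convex model satisfying

$$f_i(\hat x_i^k)+\langle\nabla f_i(\hat x_i^k),\cdot-\hat x_i^k\rangle\le m_i^k\le f_i,\qquad \hat x_i^k=(1-\lambda_i)\bar x_i^k+\lambda_ix_i^k . \tag{3}$$

Then set $\bar x_i^{k+1}=(1-\lambda_i)\bar x_i^k+\lambda_ix_i^{k+1}$. For $k\notin\mathcal K_i$, the average is unchanged. This requires one gradient per update and no additional communication.

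## IV. Convergence Analysis

We use the two asynchrony models of Bertsekas and Tsitsiklis [9].

**Assumption 3 (partial asynchrony).** There are integers $B,D\ge0$ such that each $\mathcal K_i$ meets every set $\{k,\dots,k+B\}$, and $s_{ij}^k\ge k-D$ always holds.

**Assumption 4 (total asynchrony).** Each $\mathcal K_i$ is infinite, and $s_{ij}^k\to\infty$ as $k\to\infty$ in $\mathcal K_i$.

Under Assumption 4 we can choose $0=k_0<k_1<\cdots$ with the following property. For every $k\ge k_{t+1}$, each node $i$ has updated before $k$, and its last such update $l$ satisfies $s_{ij}^l\ge k_t$ for all $j\in\bar{\mathcal N}_i$. We call $\mathcal I_t=[k_t,k_{t+1})$ the $t$th *epoch*. Under Assumption 3, one may take $k_t=t(B+D+1)$.

### A. Minorants with Memory

The analysis rests on a geometric lemma about arbitrary sequences. In its application, $a_t$ is a cut generated at $y_t$, and $e_j$ is the amount by which the model at $y_j$ falls below the optimal level. The number $F_t$ is the suboptimality of $y_t$ plus a squared step length.

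**Lemma 1.** *For every $d\ge1$ and $\eta\in(0,1]$ there is an integer $N=N(d,\eta)$ with the following property. For $t\in[2N]$, let $y_t\in\mathbb R^d$, let $a_t$ be an affine function with gradient $q_t$, and let $F_t,e_t\ge0$. Suppose that, for some $b>0$,*

*i) $a_t(y_t)\ge0$ and $\|q_t\|^2\le bF_t$ for all $t$, and $\|y_t-y_{t-1}\|^2\le F_t/b$ for $t\ge2$;*

*ii) $a_t(y_j)\le F_j$ for all $t,j$;*

*iii) $a_t(y_j)\le-e_j$ whenever $t<j$ and $e_j>0$.*

*Then $\sum_{j=N+1}^{2N}e_j\le\eta\sum_{t=1}^{2N}F_t$.*

*Proof.* See Appendix A. ∎

The lemma does not ask how the points were generated. It therefore applies to each node separately, whatever delayed messages that node receives.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Let $\{\mathbf x^k\}$ be generated by (2) with*

$$0<\gamma_i<\frac1{c_i}=\frac{\alpha}{1-w_{ii}},\qquad i\in\mathcal V. \tag{4}$$

*1) Under Assumption 3, there are positive constants $M_0,\vartheta_0,C$, depending only on $d,W,\alpha,B,D$ and $\{\gamma_i,\beta_i\}$, such that the following holds. If the models have memory $M_0$, in particular if they are nested, then $\{\mathbf x^k\}$ converges to an optimal solution of (1). If moreover each $\phi_i$ is $\theta_i$-strongly convex with $\theta_i>0$, then*

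$$\|x_i^k-x_i^\star\|^2\le C\rho^{k/(B+D+1)}\max_j\|x_j^0-x_j^\star\|^2,\qquad \rho=\frac1{1+\min\{\vartheta_0,\ \min_j\gamma_j\theta_j\}} . \tag{5}$$

*2) Under Assumption 4, suppose that the models are nested and each $\phi_i$ is $\theta_i$-strongly convex with $\theta_i>0$. Then $\mathbf x^k\to\mathbf x^\star$, and*

$$\max_{i\in\mathcal V,\ k\in\mathcal I_t}\|x_i^k-x_i^\star\|^2=O\big((1+1/\Gamma)^{-t/2}\big).$$

*The constant $\Gamma$, given in (24), is independent of $d$ and of the delays.*

*Proof.* See Appendix B. ∎

**Remark 1.** Theorem 1 of [4] requires $\gamma_i<1/(\beta_i+c_i)$. The condition of [3, Theorems 1 and 2] for Prox-DGD reads $\gamma_i=\alpha<1/(\beta_i/2+c_i)$. The range (4) is longer than that of [4] by the factor $1+\beta_i/c_i$, which can be arbitrarily large. With nested models, a node needs only $\alpha$ and $w_{ii}$ to choose its step-size.

The rate improves as well. Take $n\ge2$ and $\gamma_i=1/(2c_i)$. Since $\vartheta_0$ and $C$ do not depend on the $\theta_i$, the bound (5) gives $O(\max_i c_i/\theta_i)$ epochs per digit of accuracy once $\min_i\theta_i$ is small. The bound of [4] is $O(\max_i(\beta_i+c_i)/\theta_i)$.

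Without history, the term $\beta_i/\theta_i$ is unavoidable. Indeed, take the linearization at $x_i^k$ as the model, with identical quadratic costs, a common initial point, and synchronous updates. Then (2) is gradient descent with a constant step-size.

**Remark 2.** Classical proximal bundle methods also accept any proximal parameter, but they hold the center fixed during null steps [10]. In that setting, Lin and Zhang [11] proved a benefit of many cuts for piecewise smooth objectives. Gradient methods with memory [12] use the smoothness constant or a line search. The centralized iteration that keeps all cuts and moves the center at every step appears in [13, Section 5.3], with finite termination for polyhedral problems. We know of no earlier result of the form of Theorem 1, part 1), even for $n=1$.

**Remark 3.** The values of $M_0$, $1/\vartheta_0$, and $C$ given by our proof are iterated exponentials in $d$. The finite-memory statement and (5) are therefore qualitative. In particular, they do not certify the value $M=10$ used in the experiments of [4]. Nested models need no knowledge of $M_0$, but their storage grows with $k$. The constant $\Gamma$ and the constants in Theorem 2 below are explicit and dimension-free.

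### B. Sharpness

**Proposition 1.** *The following hold already for synchronous updates.*

*1) There is an instance satisfying Assumptions 1 and 2, with exact models $m_i^k=f_i$, on which (2) fails to converge for every common step-size $\gamma\ge1/c_i$.*

*2) For every $M\ge1$, there is an instance with $d=M+1$, $\alpha=\gamma_i=1$, and $\beta_i=10$ on which (2) cycles. It satisfies Assumptions 1 and 2 and condition (4), and its models have memory $M$.*

*Proof.* See Appendix C. ∎

Thus the bound in (4) cannot be raised. Moreover, Theorem 1 is false under Assumption 2 alone, and $M_0$ cannot be independent of $d$.

### C. Averaged Minorants

**Theorem 2.** *Suppose that Assumption 1 holds and each $f_i$ is $\beta_i$-smooth. Let $\{\mathbf x^k\}$ be generated by (2)–(3) with $\gamma_i>0$ and*

$$\gamma_i(\lambda_i\beta_i+c_i)<1,\qquad \gamma_ic_i<\lambda_i\le1 . \tag{6}$$

*1) Under Assumption 3, $\{\mathbf x^k\}$ converges to an optimal solution of (1).*

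*2) Under Assumption 4, suppose that each $h_i$ is $\theta_i$-strongly convex with $\theta_i>0$. Then, for $k\ge k_t$,*

$$\|x_i^k-x_i^\star\|^2\le\rho^t\max_j\Big\{\|x_j^0-x_j^\star\|^2+\frac{2\gamma_j}{\lambda_j}\big(\Phi(\mathbf x^0)-\Phi(\mathbf x^\star)\big)\Big\},$$

*where $\rho=\max_j\max\big\{\frac1{1+\gamma_j\theta_j},\frac{1-\lambda_j}{1-\gamma_jc_j}\big\}<1$. In particular, the choice*

$$\gamma_i=\frac1{\sqrt{\beta_i(c_i+\theta_i)}+c_i+\theta_i},\qquad\lambda_i=\gamma_i(c_i+\theta_i) \tag{7}$$

*satisfies (6) and gives $\rho=1/(1+\min_j\gamma_j\theta_j)$.*

*Proof.* See Appendix D. ∎

**Remark 4.** If $f_i$ rather than $h_i$ is strongly convex, move $\frac{\theta_i}2\|\cdot\|^2$ from $f_i$ to $h_i$. For $\lambda_i=1$, condition (6) and the factor $\rho$ are those of [4]. The choice (7) replaces the term $\beta_i/\theta_i$ in the epoch counts of [3], [4] by $\sqrt{\beta_i(c_i+\theta_i)}/\theta_i$.

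The averaging device is due to [7], [8]. What is new is that it tolerates arbitrary delays once $\lambda_i>\gamma_ic_i$. Totally asynchronous momentum methods of block-coordinate type are studied in [14]. We do not claim optimality among all algorithms, since nodes that wait for one another can run Nesterov's method on (1).

## V. Conclusion

Stored cuts provably enlarge the step-size range of asynchronous DPBM, up to the sharp limit $\alpha/(1-w_{ii})$. They also improve its rate on ill-conditioned problems, and a running average of past iterates gives an explicit acceleration with a single cut. The true size of the required memory remains open: our lower bound is linear in $d$, and our upper bound is far larger.

## Appendix

### A. Proof of Lemma 1

The proof combines a packing argument, in the spirit of Kelley [15], with a pigeonhole argument over time scales. After rescaling $\mathbb R^d$, we may assume $b=1$. Write $F(I)=\sum_{t\in I}F_t$, $\bar F=F([2N])$, and $H(T)=\sum_{s=1}^T1/s$.

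Set $\xi=\eta/(2d+3)$, $A=\sqrt{2/\xi}$, and $T_0=1$. Given $T_r$, define

$$\delta_r=\frac1{4AT_r},\qquad b_r=A^2(1+T_r)+\frac14 .$$

Partition the ball $\{\|q\|\le A\}$ into finitely many cells of diameter at most $\delta_r/4$, say $n_r$ of them. Let $P_r$ be the largest number of points with mutual distances at least $3/(4A)$ in a ball of radius $4b_r/\delta_r$ in $\mathbb R^d$. Put $C_r=2^{n_r}P_r$. Choose a multiple $T_{r+1}$ of $2T_r$ such that

$$8C_r\le\xi\sqrt{H(T_{r+1})}. \tag{8}$$

Finally, let $N=T_{d+1}$.

For $0\le r\le d+1$, split $\{N+1,\dots,2N\}$ into consecutive *$r$-blocks* of length $T_r$. Let $I_r(j)$ be the $r$-block containing $j$.

**Step 1: the cost of one deficit.** Let $e_j>0$ and $1\le T<j$, and put $Q=F(\{j-T,\dots,j\})$. For $s\in[T]$, conditions i) and iii) give

$$e_j\le a_{j-s}(y_{j-s})-a_{j-s}(y_j)\le\|q_{j-s}\|\,\|y_j-y_{j-s}\|\le\sqrt{F_{j-s}\,sQ}.$$

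Hence $F_{j-s}\ge e_j^2/(sQ)$. Summing over $s$ yields

$$e_j\le F(\{j-T,\dots,j\})/\sqrt{H(T)}. \tag{9}$$

**Step 2: classification of indices.** Call $j>N$ *light* if $e_j\le\xi F(I_r(j))/T_r$ for some $r\in\{0,\dots,d+1\}$, and *heavy* otherwise. The light indices contribute at most $(d+2)\xi\bar F$ to $\sum_{j>N}e_j$.

Group the heavy indices into classes according to $e_j\in[\epsilon,2\epsilon)$, where $\epsilon$ is an integer power of two. Fix one class $S$. Until the end of Step 3, divide all function values, $F_t$, and $e_t$ by $\epsilon$, and divide $y_t$ and $q_t$ by $\sqrt\epsilon$. This preserves i)–iii) and makes $\epsilon=1$.

An $r$-block $I$ that meets $S$ satisfies $F(I)\le A^2T_r$. Therefore

$$F_j\le A^2\ \text{ and }\ \|q_j\|\le A\quad(j\in S),\qquad\|y_t-y_l\|\le AT_r\quad(t,l\in I). \tag{10}$$

For $j\in S$, let $\kappa_r(j)$ be the least dimension of a linear subspace that is within distance $\delta_r$ of every $q_t$ with $t\in S\cap I_r(j)$. Then

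$$0\le\kappa_0(j)\le\dots\le\kappa_{d+1}(j)\le d .$$

So $\kappa_r(j)=\kappa_{r+1}(j)$ for some $r\le d$. In that case we call $j$ *$r$-stable*.

**Step 3: an $(r+1)$-block $J$ contains at most $C_r$ $r$-stable indices of $S$.** Assume that $J$ meets $S$. Let $U$ be a subspace attaining $\kappa_{r+1}$ on $J$, and let $\Pi$ be the orthogonal projection onto $U$. By (10),

$$|\langle q_t,(I-\Pi)(y_j-y_l)\rangle|\le\delta_{r+1}AT_{r+1}=\tfrac14,\qquad t,j,l\in S\cap J. \tag{11}$$

For $j<l$ in $S\cap J$, conditions i) and iii) give $\langle q_j,y_j-y_l\rangle\ge1$. By (10) and (11),

$$\|\Pi(y_j-y_l)\|\ge\frac3{4A}. \tag{12}$$

Define the *type* of $j$ as the set of those cells, among the $n_r$ chosen above, that meet $\{q_t:t\in S\cap I_r(j)\}$. Let $j\ne l$ be $r$-stable indices in $S\cap J$ of the same type. Put $v=\Pi(y_l-y_j)$, which is nonzero by (12).

Some $t\in S\cap I_r(j)$ satisfies

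$$|\langle q_t,v\rangle|\ge\tfrac{\delta_r}2\|v\|. \tag{13}$$

Otherwise, all these $q_t$ would lie within $\delta_{r+1}+\delta_r/2\le\delta_r$ of $U\cap v^\perp$. This would contradict $\kappa_r(j)=\dim U$.

By i), ii), and (10),

$$\langle q_t,y_l-y_j\rangle=a_t(y_l)-a_t(y_t)+\langle q_t,y_t-y_j\rangle\le A^2(1+T_r).$$

With (11), this gives $\langle q_t,v\rangle\le b_r$.

Since the types agree, some $t'\in S\cap I_r(l)$ satisfies $\|q_t-q_{t'}\|\le\delta_r/4$. The same estimate with $j$ and $l$ exchanged gives $-\langle q_{t'},v\rangle\le b_r$. Hence

$$|\langle q_t,v\rangle|\le b_r+\tfrac{\delta_r}4\|v\| .$$

Comparing with (13) gives $\|v\|\le4b_r/\delta_r$. By (12), each type contains at most $P_r$ such indices. There are at most $2^{n_r}$ types, which proves the claim.

**Step 4: summation.** Return to the original scale. Summing Step 3 over the classes, the heavy $r$-stable indices of $J$ contribute at most $4C_r\max_{j\in J}e_j$.

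Let $J^-$ consist of the $T_{r+1}$ indices preceding $J$. By (9),

$$\max_{j\in J}e_j\le F(J^-\cup J)/\sqrt{H(T_{r+1})}.$$

Summing over $J$ and using (8), the heavy $r$-stable indices contribute at most $\xi\bar F$. Adding these bounds for $r=0,\dots,d$ to the bound for the light indices gives $(2d+3)\xi\bar F=\eta\bar F$. ∎

### B. Proof of Theorem 1

Fix an optimal $\mathbf x^\star$, and let $g_i^\star=-\nabla_ip(\mathbf x^\star)\in\partial\phi_i(x_i^\star)$. Put

$$u_i^k=x_i^k-x_i^\star,\qquad u_{ij}^k=u_j^{s_{ij}^k},\qquad \Delta_i^k=u_i^{k+1}-u_i^k .$$

Define the shifted cost and model by

$$\begin{aligned}\varphi_i(u)&=\phi_i(x_i^\star+u)-\phi_i(x_i^\star)-\langle g_i^\star,u\rangle,\\ \psi_i^k(u)&=(m_i^k+h_i)(x_i^\star+u)-\phi_i(x_i^\star)-\langle g_i^\star,u\rangle .\end{aligned}$$

Then $\varphi_i\ge0=\varphi_i(0)$, and

$$\Phi(\mathbf x^\star+\mathbf u)-\Phi(\mathbf x^\star)=\sum_i\varphi_i(u_i)+p(\mathbf u). \tag{14}$$

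Assumption 2 becomes

$$\psi_i^k\le\varphi_i\le\psi_i^k+\tfrac{\beta_i}2\|\cdot-u_i^k\|^2 . \tag{15}$$

Following [4], let $\hat w_{ij}=\gamma_iw_{ij}/\alpha$ for $j\in\mathcal N_i$, and $\hat w_{ii}=1-\gamma_ic_i$. Sums involving $\hat w_{ij}$ run over $j\in\bar{\mathcal N}_i$. By (4), these weights are positive and sum to one. Let $\underline w$ be the smallest of them over all $i$ and $j$.

The next lemma refines the one-step estimate of [4].

**Lemma 2.** *Let $k\in\mathcal K_i$ and let $m_i^k$ be any convex minorant of $f_i$. For $\mathbf z\in\mathbb R^{nd}$ with $\psi_i^k(z_i)<\infty$, put $v_j=u_{ij}^k-z_j$ and $v^+=u_i^{k+1}-z_i$. Then*

$$\|v^+\|^2\le\sum_j\hat w_{ij}\big(\|v_j\|^2-\|v_j-v^+\|^2\big)-2\gamma_i\big(\psi_i^k(u_i^{k+1})-\psi_i^k(z_i)+\langle\nabla_ip(\mathbf z),v^+\rangle\big). \tag{16}$$

*In particular, with $E_i^k=\sum_j\hat w_{ij}\|u_{ij}^k-u_i^{k+1}\|^2\ge\hat w_{ii}\|\Delta_i^k\|^2$,*

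$$\|u_i^{k+1}\|^2\le\sum_j\hat w_{ij}\|u_{ij}^k\|^2-E_i^k-2\gamma_i\psi_i^k(u_i^{k+1}). \tag{17}$$

*If $h_i$ is $\theta_i$-strongly convex, the left side of (17) may be multiplied by $1+\gamma_i\theta_i$.*

*Proof.* The optimality condition of (2) reads $\sum_j\hat w_{ij}u_{ij}^k-u_i^{k+1}=\gamma_ig$ for some $g\in\partial\psi_i^k(u_i^{k+1})$. Also, $\sum_j\hat w_{ij}z_j=z_i-\gamma_i\nabla_ip(\mathbf z)$. Expanding $\|v_j\|^2$ around $v^+$ gives

$$\sum_j\hat w_{ij}\big(\|v_j\|^2-\|v_j-v^+\|^2\big)=\|v^+\|^2+2\gamma_i\langle g+\nabla_ip(\mathbf z),v^+\rangle .$$

Now use $\langle g,v^+\rangle\ge\psi_i^k(u_i^{k+1})-\psi_i^k(z_i)$. In the strongly convex case, the right side of this inequality gains $\frac{\theta_i}2\|v^+\|^2$. For (17), take $\mathbf z=0$ and use $\psi_i^k(0)\le0$. ∎

#### 1) Proof under partial asynchrony

Put $\tau=B+D$ and $\pi=\underline w^{\,n(\tau+1)}$. The following lemma is a variant of the classical analysis of the agreement algorithm [9, Chapter 7].

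**Lemma 3.** *Suppose that Assumption 3 holds, and let $V_i^k,P_i^k,R_i^k\ge0$. For $k\notin\mathcal K_i$, assume $V_i^{k+1}=V_i^k$ and $P_i^k=R_i^k=0$. For $k\in\mathcal K_i$, assume*

$$V_i^{k+1}\le\sum_j\hat w_{ij}V_j^{s_{ij}^k}-P_i^k+R_i^k .$$

*Then, for all $K\ge k\ge0$,*

$$V_i^K\le\max_{j\in\mathcal V,\ [k-D]_+\le l\le k}V_j^l+\sum_{j\in\mathcal V}\sum_{l=k}^{K-1}R_j^l, \tag{18}$$

$$\pi\sum_{j\in\mathcal V}\sum_{l<K}P_j^l\le\max_jV_j^0+\sum_{j\in\mathcal V}\sum_{l<K}R_j^l . \tag{19}$$

*Proof.* Inequality (18) follows by induction on $K$.

For (19), let $U$ solve the recursion with equality, starting from $U^0=V^0$. Use the input $R_i^k-P_i^k$ for $k<K$ and zero input afterwards. Then $U\ge V\ge0$ up to time $K$, so $U\ge0$ at all times.

Let $K'=K+n(\tau+1)$. By linearity,

$$0\le U_1^{K'}\le\max_jV_j^0+\sum_i\sum_{k\in\mathcal K_i,\,k<K}\pi_i^k(R_i^k-P_i^k),$$

where $\pi_i^k=G_1^{K'}$ and $G$ is the response to a unit input at $(i,k)$. It suffices to show that $\pi\le\pi_i^k\le1$.

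Clearly $0\le G\le1$, and $G_i^l\ge\underline w^{\,l-k-1}$ for all $l\ge k+1$. Suppose that a node satisfies this lower bound for all $l\ge l_0$. Each of its neighbors updates in $[l_0+D,l_0+\tau]$ and then reads a value with index at least $l_0$. Every later update retains at least the fraction $\underline w$ of the neighbor's own value. So the neighbor satisfies the bound for all $l\ge l_0+\tau+1$.

By connectivity, all nodes satisfy the bound from $l_1=k+1+(n-1)(\tau+1)$ on. Thus $G\ge\pi$ on $[l_1,l_1+D]$. Later values are convex combinations of these, so $G_1^{K'}\ge\pi$. ∎

We now fix the constants:

$$\Lambda=1+\frac{5\max_i\gamma_i\beta_i}{\underline w},\quad\eta=\frac\pi{16\Lambda},\quad N=N(d,\eta),\quad M_0=2N,\quad\vartheta_0=\frac{\pi\underline w}{96N^2}.$$

Let $\vartheta=0$ in the convex case, and $\vartheta=\min\{\vartheta_0,\min_i\gamma_i\theta_i\}$ in the strongly convex case. In both cases, $2\gamma_i\varphi_i(u)\ge\vartheta\|u\|^2$. For $k\in\mathcal K_i$, define

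$$\zeta_i^k=2\gamma_i\psi_i^k(u_i^{k+1})-\vartheta\|u_i^{k+1}\|^2,\qquad P_i^k=E_i^k+[\zeta_i^k]_+,\qquad R_i^k=[-\zeta_i^k]_+ .$$

By (17) and (15), respectively,

$$(1+\vartheta)\|u_i^{k+1}\|^2\le\sum_j\hat w_{ij}\|u_{ij}^k\|^2-P_i^k+R_i^k, \tag{20}$$

$$0\le2\gamma_i\varphi_i(u_i^{k+1})-\vartheta\|u_i^{k+1}\|^2\le\zeta_i^k+\gamma_i\beta_i\|\Delta_i^k\|^2 . \tag{21}$$

The proof has four steps. Step 1 shows that $R$ is small relative to $P$ over a long run of updates. Step 2 bounds the initial updates. Step 3 proves summability and (5), and Step 4 treats the convex case.

**Step 1.** Consider $2N$ consecutive updates of node $i$, labelled $1,\dots,2N$, and drop the index $i$. Let $y_0$ be the value of $u$ before them. Let $y_j$ be the output of update $j$, and let $\psi_j$ be the model it uses. Put $\bar P=\sum_{j=1}^{2N}P_j$. We claim that

$$\sum_{j=N+1}^{2N}R_j\le\frac\pi8\bar P. \tag{22}$$

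Let $L$ be the tangent affine function of $\frac\vartheta{2\gamma}\|\cdot\|^2$ at $y_0$. Then $\varphi\ge L$, and

$$0\le\vartheta\|y_j\|^2-2\gamma L(y_j)=\vartheta\|y_j-y_0\|^2\le\varepsilon:=2N\vartheta\bar P/\underline w . \tag{23}$$

For $t\in[2N]$, take the function $\ell$ that Definition 1 assigns to the update following update $t$. That update starts from $y_t$. Set

$$\chi_t(u)=(\ell+h)(x^\star+u)-\phi(x^\star)-\langle g^\star,u\rangle-L(u).$$

Since the models have memory $2N$,

$$-\tfrac\beta2\|\cdot-y_t\|^2\le\chi_t\le\varphi-L,\qquad\chi_t\le\psi_j-L\quad(t<j\le2N).$$

Let $y'=\operatorname{prox}_{\chi_t/\beta}(y_t)$ and $q_t=\beta(y_t-y')\in\partial\chi_t(y')$. The affine function $a_t=\chi_t(y')+\langle q_t,\cdot-y'\rangle$ lies below $\chi_t$, and

$$a_t(y_t)\ge\tfrac\beta2\|y_t-y'\|^2=\frac{\|q_t\|^2}{2\beta}.$$

Consequently, the hypotheses of Lemma 1 hold with

$$b=2\beta,\qquad F_j=(\varphi-L)(y_j)+2\beta\|y_j-y_{j-1}\|^2,\qquad e_j=[L(y_j)-\psi_j(y_j)]_+ .$$

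By (21) and (23), we have $R_j\le2\gamma e_j+\varepsilon$ and $2\gamma F_j\le\Lambda P_j+\varepsilon$. Lemma 1 therefore gives

$$\sum_{j>N}R_j\le\eta\Lambda\bar P+3N\varepsilon=\Big(\eta\Lambda+\frac{6N^2\vartheta}{\underline w}\Big)\bar P\le\frac\pi8\bar P .$$

**Step 2.** Let $r_0=\max_j\|u_j^0\|$. We show that $\|u_i^k\|\le\Lambda^kr_0$.

Suppose that all inputs of an update have norm at most $r>0$, and that its output $u^+$ has norm greater than $r$. Convexity, $\psi_i^k(0)\le0$, and (15) give

$$\psi_i^k(u^+)\ge\frac{\|u^+\|}r\,\psi_i^k\Big(\frac{ru^+}{\|u^+\|}\Big)\ge-2\beta_ir\|u^+\| .$$

By (17), $\|u^+\|\le(1+4\gamma_i\beta_i)r\le\Lambda r$. The claim follows by induction, letting $r\downarrow0$ if $r_0=0$. By (21), it implies $R_i^k\le4\gamma_i\beta_i\Lambda^{2k+2}r_0^2$.

**Step 3.** Let $\omega=(1+\vartheta)^{1/(\tau+1)}$. Then $\omega^{2N(B+1)}\le e^{2N\vartheta}\le2$.

Let $t_i(k)$ be one plus the index of the last update of node $i$ before $k$, or $0$ if there is none. Then $t_i(k)\ge k-B$, and hence $t_j(s_{ij}^k)\ge k-\tau$. Multiplying (20) by $\omega^{k-\tau}$ shows that Lemma 3 applies to

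$$V_i^k=\omega^{t_i(k)}\|u_i^k\|^2,\qquad\tilde P_i^k=\omega^{k-\tau}P_i^k,\qquad\tilde R_i^k=\omega^{k-\tau}R_i^k .$$

Fix $K$. Let $\Sigma_P$ and $\Sigma_R$ be the sums of $\tilde P_i^k$ and $\tilde R_i^k$ over all $i$ and all $k<K$.

The first $2N$ updates of each node occur before iteration $2N(B+1)$. By Step 2, their total contribution to $\Sigma_R$ is at most $C_0r_0^2$, where $C_0$ depends only on $n,N,B,\Lambda$.

Cover the remaining updates before $K$ by the second halves of runs of $2N$ consecutive updates. To do so, start at the node's last update before $K$ and move backwards $N$ updates at a time. Each update lies in at most two runs. The weights $\omega^{k-\tau}$ vary by at most a factor of two within a run. Thus (22) and (19) give

$$\Sigma_R\le C_0r_0^2+\frac\pi2\Sigma_P\le C_0r_0^2+\frac12\big(r_0^2+\Sigma_R\big).$$

Hence $\Sigma_R\le(2C_0+1)r_0^2$ for every $K$. By (19), $\Sigma_P$ is bounded as well.

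By (18), $V_i^k\le2(C_0+1)r_0^2$. Therefore

$$\|u_i^k\|^2\le\omega^{B-k}V_i^k\le4(C_0+1)\,\omega^{-k}r_0^2 .$$

This proves (5) with $C=4(C_0+1)$.

**Step 4.** Take $\vartheta=0$. By Step 3, the iterates are bounded, and $P_i^k$ and $R_i^k$ are summable.

Since $E_i^k\to0$, we have $\Delta_i^k\to0$, and $u_{ij}^k-u_i^{k+1}\to0$ along $\mathcal K_i$. By Assumption 3, $u_i^k-u_j^k\to0$ for all neighbors $i,j$. Hence $p(\mathbf u^k)\to0$. Inequality (21) gives $\varphi_i(u_i^k)\to0$. By (14) and lower semicontinuity, every cluster point of $\{\mathbf x^k\}$ is optimal.

The constants do not depend on $\mathbf x^\star$, so we may repeat the argument with $\mathbf x^\star$ equal to a cluster point. Along the corresponding subsequence of $k$, the maximum in (18) tends to zero, because $\Delta_i^k\to0$. The tail of the series $\sum R_j^l$ also tends to zero. Thus (18) gives $\mathbf x^k\to\mathbf x^\star$.

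#### 2) Proof under total asynchrony

We compare the iterates with the minimizer of a regularized model problem. As in the analysis of null steps [10], changes of the model are paid for by the increase of its optimal value.

Let $\beta=\max_i\beta_i$ and $c=\max_ic_i$. Define

$$\begin{gathered}\nu=\min\Big\{1,\min_i\frac{\hat w_{ii}}{\gamma_i\beta_i}\Big\},\qquad\sigma=\frac\nu2\min_i\theta_i,\qquad q=\min\Big\{1,\frac\sigma2\min_i\gamma_i\Big\},\\ b=\frac{12}\sigma+\frac{16c}{\sigma^2},\qquad b'=b+\frac4{q\sigma},\qquad\Gamma=\frac4q(1+n\beta b').\end{gathered} \tag{24}$$

**Step 1: the model problems.** For $t\ge1$, let $\psi_{i,t}$ be the model used at the last update of node $i$ before $k_t$. Put $Q=p+\frac\sigma2\|\cdot\|^2$. Let $\mathbf z^t$ minimize $\sum_i\psi_{i,t}(z_i)+Q(\mathbf z)$, and denote the minimum by $-\delta_t$.

Since $\psi_{i,t}(0)\le0$, we have $\delta_t\ge0$. Moreover, $g_i^t:=-\nabla_iQ(\mathbf z^t)\in\partial\psi_{i,t}(z_i^t)$. For $t'>t$, expanding the quadratic $Q$ gives

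$$\delta_t-\delta_{t'}=Q(\mathbf z^{t'}-\mathbf z^t)+\sum_i\Big[\psi_{i,t'}(z_i^{t'})-\psi_{i,t}(z_i^t)-\langle g_i^t,z_i^{t'}-z_i^t\rangle\Big]. \tag{25}$$

Every bracket is nonnegative because the models are nested. In particular, $\delta_t$ is nonincreasing.

**Step 2: one update.** Fix $t\ge1$. Put $\epsilon_t=\delta_t-\delta_{t+2}$, $\mathbf z=\mathbf z^{t+2}$, and $\mathbf r=\nabla Q(\mathbf z-\mathbf z^t)$. The Hessian of $Q$ has norm at most $2c+\sigma$, so (25) gives $\|\mathbf r\|^2\le2(2c+\sigma)\epsilon_t$.

Let $k\in\mathcal K_i\cap[k_t,k_{t+2})$, so that $\psi_{i,t}\le\psi_i^k\le\psi_{i,t+2}$. In the notation of Lemma 2, the subgradient inequality at $z_i^t$ and (25) give

$$\psi_i^k(u_i^{k+1})-\psi_i^k(z_i)\ge\langle g_i^t,v^+\rangle-\epsilon_t .$$

We also have $g_i^t+\nabla_ip(\mathbf z)=r_i-\sigma z_i$, together with

$$2\langle z_i,v^+\rangle\le\|u_i^{k+1}\|^2-\|v^+\|^2,\qquad-2\langle r_i,v^+\rangle\le\tfrac\sigma2\|v^+\|^2+\tfrac2\sigma\|r_i\|^2 .$$

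Substituting these relations into (16) gives

$$\Big(1+\frac{\gamma_i\sigma}2\Big)\|v^+\|^2\le\sum_j\hat w_{ij}\|v_j\|^2-\hat w_{ii}\|\Delta_i^k\|^2+\gamma_i\sigma\|u_i^{k+1}\|^2+\frac{\gamma_i\sigma}2b\epsilon_t .$$

On the other hand, (15), (17), and strong convexity give

$$(1+\gamma_i\theta_i)\|u_i^{k+1}\|^2\le\sum_j\hat w_{ij}\|u_{ij}^k\|^2+\gamma_i\beta_i\|\Delta_i^k\|^2 .$$

Add $\nu$ times the last inequality to the preceding one, and use $\nu\gamma_i\beta_i\le\hat w_{ii}$, $\nu\theta_i\ge2\sigma$, and $\nu\le1$. With $Y(u,z)=\nu\|u\|^2+\|u-z\|^2$, we obtain

$$\Big(1+\frac{\gamma_i\sigma}2\Big)\big(Y(u_i^{k+1},z_i)-b\epsilon_t\big)\le\sum_j\hat w_{ij}\big(Y(u_{ij}^k,z_j)-b\epsilon_t\big). \tag{26}$$

**Step 3: one epoch.** For $t\ge0$, let

$$Y_t=\max_{i,\,k\in\mathcal I_t}Y(u_i^k,z_i^{t+1}),\qquad Y_t'=\max_{i,\,k\in\mathcal I_t}Y(u_i^k,z_i^{t+2}).$$

Let $t\ge1$. Each value $u_i^k$ with $k\in\mathcal I_{t+1}$ was computed from values with indices in $[k_t,k)$. Induction on $k$ using (26) therefore gives

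$$Y_{t+1}\le \frac{Y_t'}{1+q}+b\epsilon_t .$$

By (25), $\|\mathbf z^{t+2}-\mathbf z^{t+1}\|^2\le2\epsilon_t/\sigma$. Young's inequality then gives $Y_t'\le(1+q/2)Y_t+(1+2/q)\,2\epsilon_t/\sigma$. Combining these bounds yields

$$Y_{t+1}\le(1-q/4)Y_t+b'(\delta_t-\delta_{t+2}),\qquad t\ge1 . \tag{27}$$

The model $\psi_{i,t+1}$ belongs to an update $l_i\in\mathcal I_t$. By (15) and $Q\ge0$,

$$\delta_{t+1}\le\sum_i\frac{\beta_i}2\|z_i^{t+1}-u_i^{l_i}\|^2\le\frac{n\beta}2Y_t,\qquad t\ge0 .$$

Let $S_T=\sum_{t\ge T}Y_t$. Summing (27) over $t\ge T\ge1$ gives

$$\frac q4S_T\le Y_T+2b'\delta_T\le Y_T+n\beta b'Y_{T-1}<\infty .$$

Hence $S_{T+1}\le\Gamma(S_{T-1}-S_{T+1})$. It follows that $Y_t\le S_t\le(1+1/\Gamma)^{-\lfloor t/2\rfloor}S_0$. Since $\nu\|u_i^k\|^2\le Y_t$ for $k\in\mathcal I_t$, the proof is complete. ∎

### C. Proof of Proposition 1

**Part 1.** Take $n=2$, $f_i=h_i=m_i^k=0$, and $x_1^0\ne x_2^0$. Then $c_1=c_2$, and each iteration multiplies $x_1-x_2$ by $1-2\gamma c_1\le-1$.

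**Part 2.** We use the interpolation theorem of Taylor, Hendrickx, and Glineur [16]. It states that finitely many triples $(y_k,g_k,v_k)$ are the points, gradients, and values of a convex $\beta$-smooth function if and only if

$$v_j\ge v_k+\langle g_k,y_j-y_k\rangle+\frac{\|g_j-g_k\|^2}{2\beta}\qquad\text{for all }j,k .$$

Let $\Delta_0,\dots,\Delta_{d-1}$ be the standard basis of $\mathbb R^d$. Extend it to $k\in\mathbb Z$ by $\Delta_{k+d}=-\Delta_k$. Define $y_0=0$ and $y_{k+1}=y_k+\Delta_k$. This is a cycle of length $2d$ on the vertices of the unit cube.

Set $v_k=0$ and $g_k=\Delta_{k-1}-2\Delta_k$. Then $\|g_k\|^2=5$, and

$$\langle g_k,y_{k+r}-y_k\rangle=\begin{cases}-2,&1\le r<d,\\-3,&r=d,\\-1,&d<r<2d.\end{cases}$$

Add the center $(y_k+y_{k+d})/2$ of the cube, with gradient $0$ and value $-1$. The interpolation conditions hold with $\beta=10$. Between vertices, they follow from $\|g_j-g_k\|^2\le20$. Between a vertex and the center, they read $0\ge-1+\frac14$ and $-1\ge-\frac32+\frac14$. We obtain a convex $10$-smooth function $f$ that is minimized at the center.

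Let $\ell_k=\langle g_k,\cdot-y_k\rangle$ be its cut at $y_k$, and put $A_k=-2-\langle\Delta_k,\cdot-y_{k+1}\rangle$. Comparing gradients and values at $y_{k+1}$ shows that $A_k=(A_{k-1}+\ell_k)/2$. Thus $A_k-f\le(A_{k-1}-f)/2$, and periodicity gives $A_k\le f$.

Therefore the models

$$m^k=\max\{A_k,\ell_k,\dots,\ell_{k-M+1}\}$$

satisfy Assumption 2 along $\{y_k\}$ and have memory $M$. All pieces of $m^k$ equal $-2$ at $y_{k+1}$. Hence $-\Delta_k\in\partial m^k(y_{k+1})$, that is, $y_{k+1}=\operatorname{prox}_{m^k}(y_k)$.

Give every node the cost $f_i=f$, $h_i=0$, these models, and the initial point $y_0$. Then $x_i^k=y_k$ for all $k$. Condition (4) holds because $\gamma_ic_i=1-w_{ii}<1$. ∎

### D. Proof of Theorem 2

We use the notation of Appendix B. Condition (6) implies (4), and Lemmas 2 and 3 do not use Assumption 2. Put

$$\bar u_i^k=\bar x_i^k-x_i^\star,\qquad S_i^k=\frac{2\gamma_i}{\lambda_i}\varphi_i(\bar u_i^k).$$

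For $k\in\mathcal K_i$, we have $\bar x_i^{k+1}-\hat x_i^k=\lambda_i\Delta_i^k$. Smoothness at $\hat x_i^k$ and (3) give

$$f_i(\bar x_i^{k+1})\le(1-\lambda_i)f_i(\bar x_i^k)+\lambda_im_i^k(x_i^{k+1})+\frac{\beta_i\lambda_i^2}2\|\Delta_i^k\|^2 .$$

By convexity of $h_i$, it follows that

$$S_i^{k+1}\le(1-\lambda_i)S_i^k+2\gamma_i\psi_i^k(u_i^{k+1})+\gamma_i\lambda_i\beta_i\|\Delta_i^k\|^2 .$$

Add this to (17), taking $\theta_i=0$ in part 1. Let $\kappa_i=1-\gamma_i\lambda_i\beta_i/\hat w_{ii}$, which is positive by (6). Then

$$(1+\gamma_i\theta_i)\|u_i^{k+1}\|^2+S_i^{k+1}\le\sum_j\hat w_{ij}\|u_{ij}^k\|^2+(1-\lambda_i)S_i^k-\kappa_iE_i^k . \tag{28}$$

**Part 1.** By (28), Lemma 3 applies with

$$V_i^k=\|u_i^k\|^2+S_i^k,\qquad P_i^k=\kappa_iE_i^k+(\lambda_i-\gamma_ic_i)S_i^k,\qquad R_i^k=0 .$$

So the iterates are bounded, $E_i^k\to0$, and $S_i^k\to0$. As in Step 4 of Appendix B, $\Delta_i^k\to0$ and $p(\mathbf u^k)\to0$.

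For $k\in\mathcal K_i$,

$$\bar u_i^{k+1}-u_i^{k+1}=(1-\lambda_i)(\bar u_i^k-u_i^k-\Delta_i^k),$$

so $\bar{\mathbf u}^k-\mathbf u^k\to0$. By (14), $\Phi(\bar{\mathbf x}^k)\to\Phi(\mathbf x^\star)$. Hence every cluster point of $\{\mathbf x^k\}$ is optimal. Choose $\mathbf x^\star$ to be a cluster point. The maximum in (18) then tends to zero along a subsequence, so $\mathbf x^k\to\mathbf x^\star$.

**Part 2.** Let $V_i^k=\|u_i^k\|^2+\rho S_i^k$. The definition of $\rho$ gives $\rho(1+\gamma_i\theta_i)\ge1$ and $1-\lambda_i\le\rho\hat w_{ii}$. Multiplying (28) by $\rho$ therefore yields

$$V_i^{k+1}\le\rho\sum_j\hat w_{ij}V_j^{s_{ij}^k},\qquad k\in\mathcal K_i .$$

In particular, $V_i^k\le\max_jV_j^0$ for all $k$. Induction over epochs gives $V_i^k\le\rho^t\max_jV_j^0$ for $k\ge k_t$. By (14), $\varphi_j(u_j^0)\le\Phi(\mathbf x^0)-\Phi(\mathbf x^\star)$, and the stated bound follows.

Finally, consider (7), and let $a_i=\gamma_i\sqrt{\beta_i(c_i+\theta_i)}<1$. Then $\gamma_ic_i<\lambda_i\le1$, and

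$$\gamma_i(\lambda_i\beta_i+c_i)=a_i^2+\gamma_ic_i\le a_i+\gamma_ic_i<1 ,$$

so (6) holds. Also,

$$(1-\lambda_i)(1+\gamma_i\theta_i)\le1-\lambda_i+\gamma_i\theta_i=1-\gamma_ic_i .$$

Hence $\rho=1/(1+\min_j\gamma_j\theta_j)$. ∎
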